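# CrossSARAH: Optimal Network Communication for Nonconvex Finite Sums with One Row and One Column per Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

ZeroSARAH (Li, Hanzely and Richtárik, 2021) replaces full gradients by minibatches of $\sqrt n$ random clients, because reaching all $n$ clients is expensive. On a network, reaching $\sqrt n$ random clients can be just as expensive. We ask how much variance reduction saves when every message is charged the distance it travels.

The answer is governed by a linear program. Let $\Gamma$ be the least cost of link capacities under which every set of nodes holding a fraction $\mu$ of the data has boundary capacity at least $\sqrt{\mu(1-\mu)}$. For average-smooth finite sums and small $\epsilon$, every randomized algorithm needs communication $\Omega(\Gamma L\Delta_0/\epsilon^2)$ to find an $\epsilon$-stationary point. We propose CrossSARAH, which attains this bound up to a constant on all weighted trees, all planar grids, and graphs with volume growth exponent above two. It is within one logarithm on every network.

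CrossSARAH arranges the clients in a square and visits one random row and one random column per iteration. In particular, the $\sqrt n\times\sqrt n$ grid needs only $\Theta(\sqrt nL\Delta_0/\epsilon^2)$ hops, the same as the complete graph.

## 1 Introduction

We study the nonconvex finite-sum problem

$$\min_{x\in\mathbb R^d}\Big\{f(x):=\frac1n\sum_{i=1}^nf_i(x)\Big\},\tag{1}$$

where the components $f_i$ are stored at the nodes of a network.

SARAH (Nguyen et al., 2017), SPIDER (Fang et al., 2018) and PAGE (Li et al., 2021a) refresh their estimators with full gradients. ZeroSARAH (Li et al., 2021b) removes these refreshes and contacts $\sqrt n$ uniformly random clients per iteration. SILAGE (Sokolov et al., 2026) reduces the memory that this requires. These analyses treat all clients as equally easy to reach.

Distances change the comparison. On a path, visiting $\sqrt n$ random nodes takes $\Theta(n)$ hops, as does a full gradient. On a square grid it takes $\Theta(n^{3/4})$ hops. This raises the following question.

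> *On which networks does avoiding full gradients save communication, and what is the largest possible saving?*

Work on decentralized optimization mostly counts rounds in which all edges may be used (Scaman et al., 2017; Lu and De Sa, 2021; Luo et al., 2022). A method that is optimal in rounds may still send many messages. Token methods send one message at a time (Hendrikx, 2022; Even, 2023), but the nonconvex guarantee of Even (2023) scales with the hitting time of a random walk, which is $\Omega(n)$. Table 1 compares these guarantees with ours.

**Table 1.** Total number of hops, in units of $L\Delta_0/\epsilon^2$, with one component per node.

| Algorithm | Path | Square grid | Cubic grid |
|---|---|---|---|
| Accelerated gossip (Luo et al., 2022)¹ | $n^2$ | $n^{3/2}$ | $n^{4/3}$ |
| Random-walk token (Even, 2023)¹ | $n^2$ | $n$ | $n$ |
| Gradient descent on a spanning tree | $n$ | $n$ | $n$ |
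| ZeroSARAH² | $n$ | $n^{3/4}$ | $n^{2/3}$ |
| PAGE, minibatch tuned to the network² | $n$ | $n^{2/3}$ | $n^{3/5}$ |
| **CrossSARAH** (Corollaries 1–3) | $n$ | $\sqrt n$ | $\sqrt n$ |
| **Lower bound** (Theorem 2) | $n$ | $\sqrt n$ | $\sqrt n$ |

¹ Our translation of the published guarantee, with logarithms suppressed.
² Each minibatch is visited by a shortest tour. In a $\gamma$-dimensional grid, a tour through $b$ nodes has length $O(n^{1/\gamma}b^{1-1/\gamma})$.

## 2 Our Contributions

- **One row and one column suffice.** For any arrangement of the components in a square, CrossSARAH has the iteration and gradient complexity of ZeroSARAH (Theorem 1). This holds even though a random row can be as noisy as a single sample.
- **A lower bound for every network.** The bound $\Omega(\Gamma L\Delta_0/\epsilon^2)$ allows randomization, local steps, parallel messages and unlimited message size (Theorem 2).
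- **Optimal communication.** The bounds match up to constants on trees, planar grids and fast-growing graphs, and up to one logarithm on all networks (Corollary 4). On a tree, an edge that cuts off a fraction $\mu\le1/2$ of the data is crossed $O(\sqrt\mu)$ times per iteration in expectation.

**Earlier ideas that we use.** Estimators with several time scales appear in SNVRG (Zhou et al., 2018) and, in dyadic form, in Arora et al. (2023). Both use first differences. We use second differences and let all scales share the same visits, and each change removes a logarithmic loss. Rows and columns form the grid quorum of Maekawa (1985). The cancellation in our estimator comes from the decomposition of Hoeffding (1948).

The lower bound combines several known devices:

- chains split between two parties (Arjevani and Shamir, 2015; Scaman et al., 2017);
- direct sums of chains (Fang et al., 2018);
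- hidden directions with a bounded radial map (Carmon et al., 2020; Peng et al., 2026);
- cut programs and metric embeddings for communication on a given topology (Chattopadhyay et al., 2014).

## 3 Preliminaries

**Notation.** Let $\Delta_0:=f(x^0)-\inf f$ and $G_0:=\frac1n\sum_i\|\nabla f_i(x^0)\|^2$. For a tuple $z=(z_1,\dots,z_n)$ of vectors, write $\bar z:=\frac1n\sum_iz_i$ and $\|z\|_*^2:=\frac1n\sum_i\|z_i\|^2$.

A *network* is a finite metric space $(V,\rho)$ in which each component is stored at one node. Graphs carry their shortest-path metric. For $S\subseteq V$, let $\mu(S)$ be the fraction of components stored in $S$, and let
$$\kappa(S):=\sqrt{\mu(S)(1-\mu(S))}.$$
We write $\partial S$ for the set of pairs of nodes with exactly one member in $S$.

**Definition 1.** A random point $\hat x$ is an *$\epsilon$-approximate solution* if $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon^2$.

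**Assumption 1 (average smoothness).** For all $x,x'\in\mathbb R^d$,
$$\frac1n\sum_{i=1}^n\|\nabla f_i(x)-\nabla f_i(x')\|^2\le L^2\|x-x'\|^2.$$

This is the assumption of SPIDER and PAGE. It holds if every $f_i$ is $L$-smooth, and it implies that $f$ is $L$-smooth.

**Definition 2.** A *network algorithm* runs for a finite number $Q$ of synchronous rounds, with $Q$ independent of $d$. In each round, every node may obtain the value and gradient of one of its components at one point, and may then send arbitrary messages. Its actions are measurable functions of shared randomness, its own oracle answers and the messages it has received. A designated node outputs $\hat x$. A message from $u$ to $u'$ costs $\rho(u,u')$, and $\#\mathrm{comm}$ denotes the total cost.

**Definition 3.** The *network constant* is the common value of the dual linear programs
$$\begin{aligned}\Gamma&:=\min_{p\ge0}\Big\{\sum_{\{u,u'\}}p_{uu'}\,\rho(u,u')\ :\ \sum_{\{u,u'\}\in\partial S}p_{uu'}\ge\kappa(S)\ \text{ for all }S\Big\}\\&\phantom{:}=\max_{y\ge0}\Big\{\sum_Sy_S\,\kappa(S)\ :\ \sum_{S:\,\{u,u'\}\in\partial S}y_S\le\rho(u,u')\ \text{ for all }u,u'\Big\}.\end{aligned}\tag{2}$$

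## 4 CrossSARAH Algorithm and Its Convergence Results

### 4.1 CrossSARAH algorithm

**Layout.** A *layout* is a measurable map $\iota:[0,1)^2\to[n]$ that gives every component area $1/n$. The *cross* at $(r,c)$ consists of the components in the row $\iota(r,\cdot)$ and the column $\iota(\cdot,c)$.

**Windows.** For $j\ge0$ and a nonnegative multiple $a$ of $2^j$, the *window* $(j,a)$ is the set of iterations $\{a,\dots,a+2^j-1\}$. Put $P_{0,a}:=\{(a,a)\}$. For $j\ge1$, let $P_{j,a}$ consist of the pairs $(s,t)$ with $s$ in the first half of the window and $t$ in the second half. Every pair $0\le s\le t$ belongs to exactly one $P_{j,a}$.

**Second differences.** Let $g^k:=(\nabla f_i(x^k))_{i\in[n]}$ for $k\ge0$, and $g^k:=0$ for $k<0$. Define
$$\delta_{j,a}:=g^a-2g^{a-2^j}+g^{a-2^{j+1}},$$
and let $\delta_{j,a}(r,c)$ be its entry for the component $\iota(r,c)$.

**Weights.** At iteration $k$, put $a_j:=2^j\big(\lfloor(k+1)/2^j\rfloor-1\big)$. When $a_j\ge0$, it is the start of the last completed window of level $j$. Define
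$$w^k_{j,a}:=\begin{cases}(k-a)/2^{j+1}&\text{if }a=a_{j+1},\\1+(k-a)/2^j&\text{if }a_{j+1}<a\le a_j,\\0&\text{otherwise.}\end{cases}$$

---

**Algorithm 1: CrossSARAH**

**Input:** $x^0$, stepsize $\eta$, number of iterations $K$, layout $\iota$, and independent uniform variables $r_s,c_t,r'_{st},c'_{st}\in[0,1)$.

For $k=0,\dots,K-1$:

1. For every window $(j,a)$ that ends at $k$, form
$$\hat\delta_{j,a}=\frac1{|P_{j,a}|}\sum_{(s,t)\in P_{j,a}}\Big[\delta_{j,a}(r_s,c'_{st})+\delta_{j,a}(r'_{st},c_t)-\delta_{j,a}(r_s,c_t)\Big].\tag{3}$$
2. Set $v^k=\sum_{(j,a)}w^k_{j,a}\hat\delta_{j,a}$.
3. Set $x^{k+1}=x^k-\eta v^k$.

**Output:** $\hat x^K$, chosen uniformly from $x^0,\dots,x^{K-1}$.

---

Three features distinguish this method from ZeroSARAH.

- **Iteration $k$ only needs the cross at $(r_k,c_k)$.** The iterates defining $\delta_{j,a}$ are known when the window starts. The first term in (3) is evaluated at iteration $s$, on row $r_s$. The other two are evaluated at iteration $t$, on column $c_t$.
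- **A window of length $\tau$ yields order $\tau^2$ uncorrelated samples.** The bracket in (3) remains unbiased after conditioning on its row, or on its column.
- **One token can run the method.** For each level it carries a constant number of iterates and estimates, so $O(\log K)$ vectors in all.

### 4.2 Convergence results for CrossSARAH

We first give a guarantee that holds for every layout, and then choose layouts for particular networks. Constants are not optimized.

**Theorem 1.** *Let Assumption 1 hold, and put $\eta=1/(170L)$ and $M=27648$. For every layout and every $K\ge1$,*
$$\mathbb E\|\nabla f(\hat x^K)\|^2\le\frac{340L\Delta_0+MG_0}{K}.$$
*Thus $K=O\big((L\Delta_0+G_0)/\epsilon^2\big)$ iterations give an $\epsilon$-approximate solution. If $O(\log K)$ gradients are cached per component, then at most $19\sqrt nK$ component gradients are computed.*

A *dominating tree* $\mathcal T$ is a tree with edge lengths $\ell_e$ whose vertex set contains $V$ and whose path metric is at least $\rho$ on $V$. Let $S_e\subseteq V$ be the nodes on one side of the edge $e$, and put
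$$\Gamma_{\mathcal T}:=\sum_e\ell_e\,\kappa(S_e).$$

**Corollary 1 (trees).** *For every dominating tree $\mathcal T$, there is a layout whose cross contains at most $8\sqrt n$ components in expectation and for which*
$$\mathbb E[\#\mathrm{comm}]\le46\,\Gamma_{\mathcal T}K.$$
*If the network is the tree $\mathcal T$ itself, then $\Gamma_{\mathcal T}=\Gamma$.*

**Corollary 2 (planar grids).** *Consider the $n_1\times n_2$ grid with $n_1\ge\max\{n_2,2\}$ and one component per node. There is a layout with $\#\mathrm{comm}\le8n_1K\le64\,\Gamma K$.*

**Corollary 3 (general networks).**

*(a) Every network with $|V|\ge2$ has a layout with $\mathbb E[\#\mathrm{comm}]=O(\Gamma K\log|V|)$.*

*(b) Consider a connected unweighted graph on $n\ge2$ nodes with one component per node. Suppose that every open ball of radius $R$ has at least $\min\{n,c_0R^\gamma\}$ nodes, where $c_0>0$ and $\gamma>2$ are constants. Then some layout has $\mathbb E[\#\mathrm{comm}]=O(\sqrt nK)=O(\Gamma K)$.*

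**Remark (message size).** The communication bounds in Corollaries 1 and 3 also hold with only four vectors per message. In that variant each window is evaluated in a tour of its own, so a long window may visit every node at once. Corollary 2 uses the $O(\log K)$-vector token.

**Remark (clients with local data).** Consider a star with $n$ clients, each holding $m$ components. Corollary 1 and Theorem 1 give $O(\sqrt n)$ client contacts and $O(\sqrt{nm})$ gradients per iteration on average. These are the orders stated for D-ZeroSARAH. Our proof does not use Lemma 4 of Li et al. (2021b), which assigns variance of order $1/(sb)$ to a sample of $b$ points from each of $s$ clients. That estimate can fail: when the points within each client coincide, the variance is of order $1/s$.

## 5 Lower Bound and Optimal Communication

Let $\mathcal F(L,\Delta)$ be the class of instances that satisfy Assumption 1, $\Delta_0\le\Delta$ and $G_0\le L\Delta$.

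**Theorem 2.** *There are absolute constants $c_1,C_1>0$ with the following property. Fix a network, a feasible point $y$ of the maximization problem in (2), and parameters with $L\Delta/\epsilon^2\ge C_1\sqrt n$. For every $Q$ there is a dimension $d$ such that any $Q$-round network algorithm that finds $\epsilon$-approximate solutions on all $d$-dimensional instances in $\mathcal F(L,\Delta)$ has, on one of them,*
$$\mathbb E[\#\mathrm{comm}]\ge c_1\frac{L\Delta}{\epsilon^2}\sum_Sy_S\,\kappa(S).$$
*If $y$ is supported on sets with $\mu(S)\in[1/3,2/3]$, this remains true when every $f_i$ is required to be $L$-smooth.*

Taking an optimal $y$ and applying Corollaries 1–3 gives the answer to our question.

**Corollary 4.** *Let $L\Delta/\epsilon^2\ge C_1\sqrt n$. The optimal worst-case expected communication over $\mathcal F(L,\Delta)$ is $\Theta(\Gamma L\Delta/\epsilon^2)$ on the following networks.*

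| Network | $\Gamma$ |
|---|---|
| Any weighted tree | $\sum_e\ell_e\sqrt{\mu(S_e)(1-\mu(S_e))}$ |
| The $n_1\times n_2$ grid of Corollary 2 | $\Theta(n_1)$ |
| The graphs of Corollary 3(b), such as cubic grids and bounded-degree expanders | $\Theta(\sqrt n)$ |

*On every network it lies between $\Omega(\Gamma L\Delta/\epsilon^2)$ and $O(\Gamma L\Delta\log|V|/\epsilon^2)$.*

**Remark (individual smoothness).** On paths and planar grids, the cuts across the middle third of the long side already have value $\Omega(n_1)$. These rates are therefore also optimal when every component is $L$-smooth.

**Remark (growth does not determine the answer).** Store the components at the $n$ leaves of a complete 4-ary tree whose edges have lengths $1,2,4,\dots$ from the leaves upward. A ball of radius $R\in[1,\sqrt n]$ around a leaf holds $\Theta(R^2)$ components, as in the square grid. Each level contributes $\Theta(\sqrt n)$ to $\Gamma$, so $\Gamma=\Theta(\sqrt n\log n)$. This tree needs a logarithm that the grid avoids.

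## 6 Conclusion

The communication needed for nonconvex finite sums is determined, within one logarithm, by a cut program with square-root demands. On trees, planar grids and fast-growing graphs the program is tight up to a constant. Avoiding full gradients saves nothing in order on a path, while a square grid already permits the full saving of a factor $\sqrt n$.

Two questions remain open. We do not know whether the logarithm in Corollary 3(a) can always be removed. We also do not know whether the optimal rate on the square grid can be reached with $O(1)$ vectors per message.

## A Missing Proofs for CrossSARAH

### A.1 Proof of Theorem 1

Each iterate takes finitely many values, so all expectations below are finite. We start from a known descent inequality.

**Lemma 1 (Li et al., 2021a).** *If $f$ is $L$-smooth and $x^{k+1}=x^k-\eta v^k$ with $\eta>0$, then*
$$f(x^{k+1})\le f(x^k)-\frac\eta2\|\nabla f(x^k)\|^2-\Big(\frac1{2\eta}-\frac L2\Big)\|x^{k+1}-x^k\|^2+\frac\eta2\|v^k-\nabla f(x^k)\|^2.$$

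The next lemma shows that exact second differences would reconstruct the gradient.

**Lemma 2.** *For every $k\ge0$, we have $g^k=\sum_{(j,a)}w^k_{j,a}\delta_{j,a}$. For every window, $\sum_k(w^k_{j,a})^2\le64\cdot2^j$.*

*Proof.* Extend the definition of $\delta_{j,a}$ to $a<0$, where it vanishes. Fix $k$ and define the linear extrapolation
$$A_{j,a}:=g^a+\frac{k-a}{2^j}\big(g^a-g^{a-2^j}\big).$$
Direct expansion gives
$$A_{j,a}-A_{j,a-2^j}=\Big(1+\frac{k-a}{2^j}\Big)\delta_{j,a},\qquad A_{j,a}-A_{j+1,a}=\frac{k-a}{2^{j+1}}\,\delta_{j,a}.$$
We have $a_j-a_{j+1}\in\{2^j,2^{j+1}\}$. Sum the first identity over the multiples $a$ of $2^j$ in $(a_{j+1},a_j]$, and add the second at $a=a_{j+1}$. This gives
$$A_{j,a_j}-A_{j+1,a_{j+1}}=\sum_aw^k_{j,a}\delta_{j,a}.$$
Since $a_0=k$, we have $A_{0,a_0}=g^k$. For large $j$ we have $a_j<0$, so $A_{j,a_j}=0$. Summing over $j$ proves the first claim.

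For the second, note that $a_j\le k$ and $k-a_{j+1}<4\cdot2^j$. Hence $0\le w^k_{j,a}\le4$, and the weight vanishes unless $0\le k-a<4\cdot2^j$. ∎

We next show that the sampling errors are orthogonal. This holds even though windows share rows and columns and the iterates depend on earlier draws.

**Lemma 3.** *For every $k$,*
$$\mathbb E\|v^k-\nabla f(x^k)\|^2\le12\sum_{(j,a)}(w^k_{j,a})^2\,4^{-j}\,\mathbb E\|\delta_{j,a}\|_*^2.$$

*Proof.* Let $\mathcal G_a$ be generated by the variables $r_s,c_t,r'_{st},c'_{st}$ all of whose indices are smaller than $a$. Then $x^0,\dots,x^a$ and $\delta_{j,a}$ are $\mathcal G_a$-measurable. For $(s,t)\in P_{j,a}$, let $\xi_{st}$ be the bracket in (3) minus $\bar\delta_{j,a}$.

*Orthogonality.* Take distinct pairs $(s,t)\in P_{j,a}$ and $(\tilde s,\tilde t)\in P_{\tilde j,\tilde a}$, ordered so that $a\ge\tilde a$. Suppose that $s\ne\tilde s$. Condition on $\mathcal G_a$, on $c_t$, and on the four uniform variables that appear in $\xi_{\tilde s\tilde t}$.

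This fixes $\delta_{j,a}$ and $\xi_{\tilde s\tilde t}$, while $r_s,r'_{st},c'_{st}$ remain independent and uniform. The first term of the bracket in $\xi_{st}$ has conditional mean $\bar\delta_{j,a}$. The other two have equal conditional means, which cancel. Therefore $\mathbb E\langle\xi_{st},\xi_{\tilde s\tilde t}\rangle=0$.

If $s=\tilde s$, then $t\ne\tilde t$, and the same argument applies with rows and columns exchanged.

*Second moment.* Condition on $\mathcal G_a$ and write $\xi_{st}=X+Y-Z$, where $X,Y,Z$ are the three evaluations in (3), each centered by $\bar\delta_{j,a}$. Each has second moment at most $\|\delta_{j,a}\|_*^2$.

The variables $X$ and $Y$ are independent and centered. Given $r_s$, the variables $X$ and $Z$ are independent with the same law, so $\mathbb E\langle X,Z\rangle\ge0$. Likewise $\mathbb E\langle Y,Z\rangle\ge0$. Hence $\mathbb E\|\xi_{st}\|^2\le3\,\mathbb E\|\delta_{j,a}\|_*^2$.

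By Lemma 2,
$$v^k-\nabla f(x^k)=\sum_{(j,a)}\frac{w^k_{j,a}}{|P_{j,a}|}\sum_{(s,t)\in P_{j,a}}\xi_{st}.$$
The claim follows from orthogonality and $|P_{j,a}|\ge4^{j-1}$. ∎

The last ingredient is a Bessel inequality for shifted Haar functions. Its analogue for first differences fails by a factor of order $\log K$, as a sequence $g^k$ linear in $k$ shows.

**Lemma 4.** *For every sequence with $g^k=0$ for $k<0$,*
$$\sum_{(j,a):\,a<K}2^{-j}\|\delta_{j,a}\|_*^2\le36\sum_{k=0}^{K-1}\|g^k-g^{k-1}\|_*^2.$$

*Proof.* Define the unit vectors
$$\psi_{j,a}:=2^{-(j+1)/2}\big(\mathbf 1_{(a-2^j,\,a]}-\mathbf 1_{(a-2^{j+1},\,a-2^j]}\big)\in\ell_2(\mathbb Z).$$
For $a<K$,
$$2^{-(j+1)/2}\delta_{j,a}=\sum_{k=0}^{K-1}\psi_{j,a}(k)\,(g^k-g^{k-1}).$$

Let $j\le j'$. The three breakpoints $a'$, $a'-2^{j'}$ and $a'-2^{j'+1}$ of $\psi_{j',a'}$ are multiples of $2^j$. Since $\psi_{j,a}$ sums to zero, it is orthogonal to $\psi_{j',a'}$ unless its midpoint $a-2^j$ is one of these breakpoints. In all cases, $|\langle\psi_{j,a},\psi_{j',a'}\rangle|\le2^{-(j'-j)/2}$.

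Thus each vector has a nonzero inner product with at most three vectors of each level. The absolute row sums of the Gram matrix are at most
$$3\sum_{l\in\mathbb Z}2^{-|l|/2}<18.$$
This bounds its operator norm, so $\sum_{(j,a)}\langle\psi_{j,a},h\rangle^2\le18\|h\|^2$ for all $h\in\ell_2(\mathbb Z)$. Apply this to each coordinate of the increments. ∎

***Proof of Theorem 1.*** Lemmas 2–4 and Assumption 1 give, with $M=12\cdot64\cdot36$,
$$\sum_{k=0}^{K-1}\mathbb E\|v^k-\nabla f(x^k)\|^2\le M\Big(G_0+L^2\sum_{k=1}^{K-1}\mathbb E\|x^k-x^{k-1}\|^2\Big).$$
Sum Lemma 1 over $k$ and insert this bound. Since $\eta L+M\eta^2L^2\le1$, the squared steps have nonpositive coefficients. Therefore
$$\frac\eta2\sum_{k=0}^{K-1}\mathbb E\|\nabla f(x^k)\|^2\le\Delta_0+\frac\eta2MG_0,$$
which is the stated rate.

It remains to count gradients. Only windows that end before iteration $K$ are evaluated. Level $j$ has at most $K/2^j$ of them, and each needs at most $9\cdot4^j$ gradients. The levels with $2^j\le\sqrt n$ therefore use at most $18\sqrt nK$ gradients.

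Let $2^J$ be the least power of two above $\sqrt n$. The remaining levels involve only iterates whose indices are multiples of $2^J$ in $[0,K-2^J]$. With caching they use at most $nK/2^J\le\sqrt nK$ gradients. It suffices to cache the gradients at the last three multiples of each $2^j$. ∎

### A.2 Proofs of Corollaries 1–3

***Proof of Corollary 1.*** Root $\mathcal T$ at a centroid, so that the fraction $\mu_e$ of components below each edge is at most $1/2$. Number the components in depth-first order. The components below any edge then form an interval.

Let $\zeta(r,c)\in[0,1)$ interleave the binary digits of $r$ and $c$ (the standard Z-order), and put
$$\iota(r,c):=1+\lfloor n\,\zeta(r,c)\rfloor.$$
Since $\zeta$ preserves measure, $\iota$ is a layout.

An interval of length $\mu\in(4^{-l-1},4^{-l}]$ meets at most two 4-adic intervals of length $4^{-l}$. The preimage of each under $\zeta$ is a square of side $2^{-l}<2\sqrt\mu$. So a random cross meets the preimage of the interval with probability at most $8\sqrt\mu$. Taking $\mu=1/n$ bounds the expected size of the cross.

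In each iteration, traverse in depth-first order the subtree that joins the root to the cross. This closed tour has expected length at most
$$2\sum_e\ell_e\cdot8\sqrt{\mu_e}\le16\sqrt2\,\Gamma_{\mathcal T}\le23\,\Gamma_{\mathcal T}.$$
If the root is not in $V$, start and finish at the node of $V$ closest to it in $\mathcal T$. This at most doubles the length. Since $\mathcal T$ dominates $\rho$, passing the token between consecutive network nodes costs no more than the tour.

For the four-vector variant, keep the state at the starting node. Evaluate (3) in one tour when the window ends, carrying three iterates and a partial sum. The tour visits at most $3\cdot4^j$ components, each marginally uniform. The expected number of tours per iteration that descend through $e$ is therefore at most
$$\sum_{j\ge0}2^{-j}\min\{1,3\cdot4^j\mu_e\}\le4\sqrt{3\mu_e}\le8\sqrt{\mu_e},$$
and the same bound follows.

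Now suppose that the network is $\mathcal T$. The choice $y_{S_e}=\ell_e$ is feasible in (2), so $\Gamma\ge\Gamma_{\mathcal T}$.

For the converse, $\kappa(S)$ is the standard deviation of $\mathbf 1_S$ under $\mu$. Moreover, $\mathbf 1_S$ is a constant plus a signed sum of the indicators $\mathbf 1_{S_e}$ over the tree edges $e\in\partial S$. The triangle inequality gives $\kappa(S)\le\sum_{e\in\partial S}\kappa(S_e)$. So the choice $p_e=\kappa(S_e)$ on tree edges is feasible, and $\Gamma\le\Gamma_{\mathcal T}$. ∎

***Proof of Corollary 2.*** Let $\iota(r,c)$ be the component at the node $(1+\lfloor n_1r\rfloor,\,1+\lfloor n_2c\rfloor)$. A cross is one grid line in each direction. A closed tour from a corner covers it in at most $4(n_1+n_2)\le8n_1$ hops.

Give weight one to each of the $n_1-1$ straight cuts across the long side. This is feasible in (2), so
$$\Gamma\ge\sum_{t=1}^{n_1-1}\frac{t(n_1-t)}{n_1^2}=\frac{n_1^2-1}{6n_1}\ge\frac{n_1}8.\qquad∎$$

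***Proof of Corollary 3.*** (a) Fakcharoenphol et al. (2004) show that every finite metric has a random dominating tree whose path metric satisfies
$$\mathbb E\,\rho_{\mathcal T}(u,u')\le O(\log|V|)\,\rho(u,u')\quad\text{for all }u,u'\in V.$$
Let $p$ be optimal in (2). By feasibility,
$$\Gamma_{\mathcal T}\le\sum_e\ell_e\sum_{\{u,u'\}\in\partial S_e}p_{uu'}=\sum_{\{u,u'\}}p_{uu'}\,\rho_{\mathcal T}(u,u').$$
Taking expectations shows that some dominating tree has $\Gamma_{\mathcal T}=O(\Gamma\log|V|)$. Apply Corollary 1.

(b) Put $V_0=V$, and let $V_j$ be a maximal subset of $V_{j-1}$ with pairwise distances at least $2^j$. Stop when one node remains. Build a tree with a copy of $V_j$ at height $j$. Join each node of $V_{j-1}$, by an edge of length $2^j$, to a node of $V_j$ within distance $2^j$. This tree dominates $\rho$.

The subtrees below the edges of length $2^j$ partition the components. By Cauchy–Schwarz,
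$$\Gamma_{\mathcal T}\le\sum_{j\ge1:\ |V_{j-1}|\ge2}2^j\sqrt{|V_{j-1}|}.$$
The open balls of radius $2^{j-2}$ around the nodes of $V_{j-1}$ are disjoint. When there are at least two, none is the whole graph, so $|V_{j-1}|\le n/(c_02^{(j-2)\gamma})$. Since $\gamma>2$, the sum is $O(\sqrt n)$, and Corollary 1 applies.

Finally, weight $1/2$ on every singleton is feasible in (2). This gives $\Gamma\ge\sqrt{n-1}/2$. ∎

## B Missing Proofs for the Lower Bound

We give each cut its own chain, whose links alternate between the two sides. Advancing along the chain then requires messages across that cut.

### B.1 A chain split between two parties

Fix a smooth nondecreasing function $\phi$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$. Let $\sigma(z):=z/\sqrt{1+\|z\|^2}$. Given unit vectors $\theta_1,\dots,\theta_T\in\mathbb R^D$ and a point $z=(z_1,\dots,z_T)\in\mathbb R^{DT}$, put
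$$q_0:=1,\qquad q_t:=\langle\theta_t,\sigma(z_t)\rangle,\qquad H_t:=-\phi(q_{t-1})(1+q_t).$$
We call $H_t$ *link $t$*. Define
$$H^{\rm odd}:=\sum_{t\text{ odd}}H_t+\tfrac18\|z\|^2,\qquad H^{\rm even}:=\sum_{t\text{ even}}H_t,\qquad H:=H^{\rm odd}+H^{\rm even}.$$

**Lemma 5.** *There is an absolute constant $\ell_0\ge1$ such that:*

1. *$H^{\rm odd}$ and $H^{\rm even}$ are $\ell_0$-smooth.*
2. *$H(0)-\inf H\le2T$, $\|\nabla H^{\rm odd}(0)\|=1$ and $\nabla H^{\rm even}(0)=0$.*
3. *If $q_{t-1}<1/4$, then $H_t$ vanishes near $z$.*
4. *If $q_T<1/2$, then $\|\nabla H(z)\|\ge1/8$.*

*Proof.* The map $\sigma$ and its first two derivatives are bounded by absolute constants in every dimension. Links of equal parity involve disjoint variables. This proves claim 1. Claims 2 and 3 follow from the definitions and $|q_t|\le1$.

For claim 4, let $t$ be the first index with $q:=q_t<1/2$, so that $\phi(q_{t-1})=1$. Put $\omega:=\sigma(z_t)$ and $\beta:=\sqrt{1-\|\omega\|^2}$. Then $z_t=\omega/\beta$, and the Jacobian of $\sigma$ at $z_t$ is $\beta(I-\omega\omega^\top)$. Hence
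$$G:=\nabla_{z_t}H=\frac{\omega}{4\beta}-B\beta(\theta_t-q\omega),\qquad B:=1+\phi'(q)(1+q_{t+1})\ge1,$$
where $B:=1$ if $t=T$. There are three cases.

- If $\|\omega\|^2\le1/2$, then
$$-\langle G,\theta_t\rangle=B\beta(1-q^2)-\frac q{4\beta}\ge\frac1{2\sqrt2}-\frac{\sqrt2}8>\frac18.$$
- If $\|\omega\|^2>1/2$ and $q\le0$, then
$$\langle G,\omega\rangle=\frac{\|\omega\|^2}{4\beta}-B\beta^3q\ge\frac{\|\omega\|^2}4,$$
so $\|G\|\ge\|\omega\|/4>1/8$.
- If $\|\omega\|^2>1/2$ and $0<q<1/2$, the part of $G$ orthogonal to $\theta_t$ is $\big(\frac1{4\beta}+B\beta q\big)(\omega-q\theta_t)$. Its norm is at least $\frac14\sqrt{\|\omega\|^2-q^2}>\frac18$. ∎

### B.2 Proof of Theorem 2

Discard the sets with $y_S\kappa(S)=0$, and put $Y:=\sum_Sy_S\kappa(S)$. We may assume that $Y>0$. After taking complements, we may also assume that every remaining set has $\mu(S)\ge1/2$. Each of them has $\kappa(S)\ge1/\sqrt{2n}$.

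**Step 1: the instance.** Define
$$\alpha_S:=\frac{y_S\kappa(S)}Y,\qquad\epsilon_S:=16\epsilon\sqrt{\alpha_S},\qquad\lambda_S:=\frac{L\kappa(S)}{\ell_0},$$
$$\Lambda:=\frac{L\Delta}{512\,\ell_0\epsilon^2},\qquad T_S:=\lfloor\kappa(S)\Lambda\rfloor.$$
For $C_1$ large enough, $\kappa(S)\Lambda\ge6$, and hence $T_S-2\ge\kappa(S)\Lambda/2$.

Each set $S$ receives its own block of variables $x_S$ and a chain $H_S$ of length $T_S$. All directions $\theta_{S,t}$ are independent and uniform on the unit sphere of $\mathbb R^D$. Put
$$F_S^{\rm odd}(x_S):=\frac{\epsilon_S^2}{\lambda_S}H_S^{\rm odd}\Big(\frac{\lambda_Sx_S}{\epsilon_S}\Big),$$
and define $F_S^{\rm even}$ in the same way. For a component $i$ stored at node $u$, let
$$f_i(x):=\sum_{S\ni u}\frac{F_S^{\rm odd}(x_S)}{\mu(S)}+\sum_{S\not\ni u}\frac{F_S^{\rm even}(x_S)}{1-\mu(S)}.$$
Then $f=\sum_S(F_S^{\rm odd}+F_S^{\rm even})$. Take $x^0=0$.

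Since $\frac1{\mu(S)}+\frac1{1-\mu(S)}=\kappa(S)^{-2}$, Lemma 5 gives
$$\frac1n\sum_i\|\nabla f_i(x)-\nabla f_i(x')\|^2\le\sum_S\frac{\lambda_S^2\ell_0^2}{\kappa(S)^2}\|x_S-x'_S\|^2=L^2\|x-x'\|^2.$$
It also gives
$$\Delta_0\le\sum_S\frac{2T_S\epsilon_S^2}{\lambda_S}\le\Delta,\qquad G_0=\sum_S\frac{\epsilon_S^2}{\mu(S)}\le512\epsilon^2\le L\Delta.$$
So every realization belongs to $\mathcal F(L,\Delta)$.

**Step 2: progress requires messages.** A *pattern* $\Pi$ is a set of triples (round, sender, receiver). The number of patterns is finite and does not depend on $D$. We treat each pattern separately, which accounts for any information conveyed by silence.

Fix $\Pi$. For a set $S$ and a round, let $s$ be the number of triples in earlier rounds that cross $S$. The *$S$-horizon* of a node is the odd member of $\{s+1,s+2\}$ if the node lies in $S$, and the even member otherwise.

Define a simulated run by making two changes. Messages not listed in $\Pi$ are discarded. Each node's oracle omits, in every block $S$, the links beyond its $S$-horizon.

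We claim that in this run a node's view does not depend on any $\theta_{S,t}$ with $t$ beyond its $S$-horizon. This follows by induction on the rounds, from three facts:

- Horizons never decrease, and oracle answers involve only directions up to the horizon.
- Nodes on the same side of $S$ have the same horizon.
- The sender of a message across $S$ has horizon at most $s+2$, and the receiver's next horizon is at least $s+2$.

Consider any query, or the output, in the simulated run. Let $t$ be beyond the $S$-horizon of the node that produces this point. The point is independent of $\theta_{S,t}$, so the corresponding $q_t$ in block $S$ satisfies $\mathbb E\,q_t^2\le1/D$. Thus $\mathbb P(q_t\ge1/4)\le16/D$.

Take a union bound over patterns, nodes, rounds, sets and indices. For $D$ large enough, there is an event $E$ of probability at least $3/4$ on which all these quantities are below $1/4$.

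By parity, a link omitted from a node's oracle has index at least two beyond its horizon. On $E$, claim 3 of Lemma 5 shows that omitting it changes no answer. By induction on the rounds, the real run therefore coincides on $E$ with the simulated run for its own pattern.

Let $N_S$ be the number of messages across $S$ in the real run. On $E$, if $N_S<T_S-2$, the output has $q_{T_S}<1/4$ in block $S$. Claim 4 of Lemma 5 then gives
$$\|\nabla_{x_S}f(\hat x)\|^2\ge\epsilon_S^2/64=4\epsilon^2\alpha_S.\tag{4}$$

**Step 3: summing over cuts.** Feasibility of $y$ gives $\sum_Sy_SN_S\le\#\mathrm{comm}$. Hence
$$\sum_{S:\,N_S\ge T_S-2}\alpha_S\le\sum_S\alpha_S\frac{2N_S}{\kappa(S)\Lambda}\le\frac{2\,\#\mathrm{comm}}{Y\Lambda}.$$
Together with (4) and $\sum_S\alpha_S=1$, this yields
$$\|\nabla f(\hat x)\|^2\ge4\epsilon^2\Big(\mathbf 1_E-\frac{2\,\#\mathrm{comm}}{Y\Lambda}\Big).$$
Take expectations over the instance and the algorithm. The left side has expectation at most $\epsilon^2$, and $\mathbb P(E)\ge3/4$. Therefore
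$$\mathbb E[\#\mathrm{comm}]\ge\frac{Y\Lambda}4=\frac{YL\Delta}{2048\,\ell_0\epsilon^2}.$$
Some fixed realization of the instance satisfies the same bound.

Finally, suppose that every set has $\mu(S)\in[1/3,2/3]$. Each $f_i$ is separable over the blocks, and block $S$ has smoothness constant at most
$$\frac{L\kappa(S)}{\min\{\mu(S),1-\mu(S)\}}\le\sqrt2L.$$
Running the construction with $L/\sqrt2$ in place of $L$ proves the last assertion. ∎
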